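\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathsf{T}}
\newcommand{\Bo}{\mathbf{B}_{\rm o}}
\newcommand{\So}{\mathbf{S}_{\rm o}}
\newcommand{\Lo}{\widetilde{L}_{\rm o}}
\newcommand{\Lb}{\widetilde{L}_{\rm b/o}}
\newcommand{\Mo}{M_{\rm o}}
\newcommand{\Mb}{M_{\rm b}}

\begin{document}

\title{A short proof of the condition number bound for the simplified Hessian matrix
in diffusion-based one-dimensional variational data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of solving a variational data assimilation problem depends on the conditioning of its
preconditioned Hessian matrix, and hence on the covariances of background and observation error.
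Goux, G\"urol, Weaver, Diouane and Guillet bounded the condition number of a simplified Hessian matrix in
which both covariances are constant-parameter diffusion operators on the same uniform, periodic,
one-dimensional grid. They also identified the observation-error length-scale that minimises their bound.

In this article, we give a shorter proof of the same bound under the same assumptions. Its main formula is
the arithmetic--geometric mean inequality applied to a linear relation between the two shifted Laplacians.
Its three side conditions say that a single affine function passes from positive to negative values.
The proof needs no Fourier diagonalisation, no formula for a stationary point and no second derivative.
The length-scale that minimises the bound follows in a few more lines, provided that the corresponding
Stein length-scale is at least half the grid spacing.
\end{abstract}

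\section{Introduction}
\label{sec_intro}

Variational data assimilation estimates the state of the atmosphere or ocean by fitting it to a background
state and to observations. The two misfits are weighted by the inverses of the error covariance matrices
$\mathbf{B}$ and $\mathbf{R}$. The resulting linear systems are usually solved by the conjugate gradient (CG)
method preconditioned with $\mathbf{B}$. Since few iterations can be afforded, one would like to know how the
covariance parameters affect the condition number. Diffusion operators are a natural setting for this
question, as they are used to model both $\mathbf{B}$ \citep{Weaver_2001,Mirouze_2010} and $\mathbf{R}$
\citep{Guillet_2019}.

\citet{Haben_2011} studied the conditioning when $\mathbf{R}$ is diagonal. Bounds for correlated observation
errors were obtained by \citet{Tabeart_2018} without preconditioning and by \citet{Tabeart_2021} with it.
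\citet{Goux_2022} specialised to diffusion operators with constant parameters on a uniform, periodic,
one-dimensional (1D) grid.\footnote{All result numbers and comparisons refer to the arXiv text. A journal
version appeared as \citet{Goux_2024}; we have not compared its proofs with those of the preprint.}
Their main result, Theorem~5, is an explicit bound $\eta$ on the condition number of a simplified Hessian
matrix $\So$, in which the background covariance is discretised on the observation grid. Their
Corollaries~1 and~2 minimise $\eta$ over the observation-error length-scale. \citet{Goux_2025} later used the
periodic framework to interpret experiments with altimeter data.

Behind the bound is the problem of maximising a ratio of two spectra of Mat\'ern type. Such ratios also occur
in spatial statistics, for instance in the validity conditions of \citet{Gneiting_2010} and, for equal
smoothness, in the norm comparisons of \citet{Karvonen_2021}. \citet{Goux_2022} obtain the ratio by Fourier
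diagonalisation. They then solve for its stationary point, evaluate the second derivative there, work out when
the point is feasible, and substitute it into the ratio. We know of no other proof of their theorem.

Here we show that these computations can be avoided. We keep two ingredients of their proof: the reduction to
a scalar maximum, and the logarithmic derivative of the ratio. The new ingredient is the observation that the
two shifted Laplacians and the identity matrix are linearly dependent, and that the arithmetic--geometric mean
(AM--GM) inequality turns this dependence directly into the formula for $\eta$. The use of AM--GM to maximise
a product under a linear constraint is classical \citep{Hardy_1952,Niven_1981}.

Section~\ref{sec_problem} defines the matrices. Section~\ref{sec_conditioning} states and proves the bound,
and then states the two corollaries on its minimisation, whose proofs are given in
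Appendices~\ref{app_cor1} and~\ref{app_cor2}. Section~\ref{sec_conclusions} sums up what has been simplified.

\section{The preconditioned least-squares problem}
\label{sec_problem}

\subsection{Problem formulation}

Consider $n$ state variables, $m$ observations and a linear observation operator
$\mathbf{H}\in\mathbb{R}^{m\times n}$. After preconditioning with $\mathbf{B}=\mathbf{U}\mathbf{U}^\tr$, the
Hessian matrix of the least-squares cost function becomes
\[
\mathbf{S}=\mathbf{I}_n+\mathbf{U}^\tr\mathbf{H}^\tr\mathbf{R}^{-1}\mathbf{H}\mathbf{U}.
\]
The standard error estimate for CG is governed by the condition number
$\kappa=\lambda_{\max}/\lambda_{\min}$ of this matrix \citep{Saad_2003}. Apart from the eigenvalue~1,
$\mathbf{S}$ has the same spectrum as $\mathbf{I}_m+\mathbf{R}^{-1}\mathbf{H}\mathbf{B}\mathbf{H}^\tr$.
\citet{Goux_2022} replace $\mathbf{H}\mathbf{B}\mathbf{H}^\tr$ by a covariance matrix $\Bo$ built on the
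observation grid, which gives
\begin{equation}
\So=\mathbf{I}_m+\mathbf{R}^{-1}\Bo .
\label{eq_So}
\end{equation}
The spectra of $\mathbf{S}$ and $\So$ coincide when $\mathbf{H}=\mathbf{I}_n$. For sparser observations the
replacement is an approximation. Their theorem, and everything below, concerns $\So$.

\subsection{Covariance matrices formulated as diffusion operators}
\label{sec_diffusion}

The observation grid is periodic, with $m$ points at spacing $h_{\rm o}$. Let $\mathbf{P}$ be the $m\times m$
cyclic shift matrix. The centred finite-difference Laplacian is $-\mathbf{K}/h_{\rm o}^2$, where
\begin{equation}
\mathbf{K}=2\mathbf{I}_m-\mathbf{P}-\mathbf{P}^\tr=(\mathbf{I}_m-\mathbf{P})^\tr(\mathbf{I}_m-\mathbf{P}).
\label{eq_K}
\end{equation}
Each covariance matrix has a standard deviation $\sigma>0$, a length-scale $L>0$ and an integer number
$M\geq1$ of diffusion steps. We label these parameters `b' for the background and `o' for the observations.
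With $\Lo=L_{\rm o}/h_{\rm o}$ and $\Lb=L_{\rm b}/h_{\rm o}$, the matrices are
\begin{equation}
\mathbf{R}=\sigma_{\rm o}^2\nu_{\rm o}\Lo\big(\mathbf{I}_m+\Lo^2\mathbf{K}\big)^{-\Mo},
\qquad
\Bo=\sigma_{\rm b}^2\nu_{\rm b}\Lb\big(\mathbf{I}_m+\Lb^2\mathbf{K}\big)^{-\Mb}.
\label{eq_cov}
\end{equation}
The normalisation constant $\nu=2^{2M-1}[(M-1)!]^2/(2M-2)!$ is positive and does not depend on $L$.
Following \citet{Goux_2022}, we call $\rho=L\sqrt{2M-1}$ the Stein length-scale. To shorten the formulas, we
write
\begin{equation}
a=\Lo^2,\qquad b=\Lb^2,\qquad p=\Mo,\qquad q=\Mb,\qquad
\alpha=\frac{\sigma_{\rm b}^2\nu_{\rm b}\Lb}{\sigma_{\rm o}^2\nu_{\rm o}\Lo}.
\label{eq_notation}
\end{equation}
Equations~\eqref{eq_So} and~\eqref{eq_cov} then read
\begin{equation}
\So=\mathbf{I}_m+\alpha\,w(\mathbf{K}),\qquad\text{where}\quad w(s)=\frac{(1+as)^p}{(1+bs)^q}.
\label{eq_w}
\end{equation}

\section{Conditioning of the simplified Hessian matrix}
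\label{sec_conditioning}

We first recall the AM--GM inequality \citep[Chapter~II]{Hardy_1952}: the product of $q$ positive numbers is
at most the $q$-th power of their arithmetic mean, with equality exactly when the numbers are all equal.

\subsection{Upper bound on the condition number}

\begin{theorem}[Theorem~5 of \citet{Goux_2022}]
\label{th_bound}
Let $\So$ be defined by Equations~\eqref{eq_So}--\eqref{eq_cov}. In the notation of
Equation~\eqref{eq_notation}, consider the conditions
\[
\textup{(i)}\ \ pa>qb,\qquad \textup{(ii)}\ \ p<q,\qquad \textup{(iii)}\ \ qb-pa>4ab(p-q).
\]
Then $\kappa(\So)\leq\eta$, where
\begin{equation}
\eta=
\begin{cases}
1+\alpha\left(\dfrac{a}{q}\right)^{q}\left(\dfrac{p}{b}\right)^{p}\left(\dfrac{q-p}{a-b}\right)^{q-p}
& \text{if \textup{(i)}, \textup{(ii)} and \textup{(iii)} hold,}\\[14pt]
1+\alpha\max\left\{\dfrac{(1+4a)^p}{(1+4b)^q},\;1\right\} & \text{otherwise.}
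\end{cases}
\label{eq_eta}
\end{equation}
In both cases, $\eta=1+\alpha\max_{[0,4]}w$.
\end{theorem}

\begin{proof}
Since $\|\mathbf{I}_m-\mathbf{P}\|_2\leq2$, Equation~\eqref{eq_K} shows that $\mathbf{K}$ is symmetric with
eigenvalues in $[0,4]$. By Equation~\eqref{eq_w}, $\So$ is symmetric with eigenvalues between $1$ and
$1+\alpha\max_{[0,4]}w$. It is therefore enough to prove the last assertion.

For $s\geq0$, the logarithmic derivative $w'/w=pa/(1+as)-qb/(1+bs)$ has the sign of the affine function
\begin{equation}
g(s)=pa(1+bs)-qb(1+as).
\label{eq_g}
\end{equation}
Conditions (i), (ii) and (iii) say, respectively, that $g(0)>0$, that $g$ has negative slope, and that
$g(4)<0$.

Suppose that $w(t)>\max\{w(0),w(4)\}$ for some $t\in(0,4)$. Then $g$ is positive somewhere in $(0,t)$ and
negative somewhere in $(t,4)$. As $g$ is affine, all three conditions follow. So if any of them fails, the
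maximum of $w$ is $\max\{w(0),w(4)\}$, which gives the second line of Equation~\eqref{eq_eta}.

If all three hold, then $a>b$ by (i) and (ii). In the identity
\begin{equation}
b(1+as)+(a-b)=a(1+bs),
\label{eq_identity}
\end{equation}
split the first term into $p$ equal parts and the second into $q-p$ equal parts. For these $q$ positive
numbers, AM--GM gives
\[
\left(\frac{b(1+as)}{p}\right)^{p}\left(\frac{a-b}{q-p}\right)^{q-p}\leq\left(\frac{a(1+bs)}{q}\right)^{q},
\quad\text{that is,}\quad
w(s)\leq\left(\frac{a}{q}\right)^{q}\left(\frac{p}{b}\right)^{p}\left(\frac{q-p}{a-b}\right)^{q-p}.
\]
Equality holds when $b(1+as)/p$ equals the mean $a(1+bs)/q$, that is, when $g(s)=0$. By (i) and (iii), this
happens at a point of $(0,4)$, which gives the first line of Equation~\eqref{eq_eta}.
\end{proof}

Identity~\eqref{eq_identity} is the scalar form of the linear relation between $\mathbf{I}_m+a\mathbf{K}$,
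$\mathbf{I}_m$ and $\mathbf{I}_m+b\mathbf{K}$. Its three coefficients $b$, $a-b$ and $a$ account for the three
factors in the first line of Equation~\eqref{eq_eta}.

The grid enters only in the first sentence of the proof. Theorem~\ref{th_bound} therefore holds for
$\mathbf{I}_m+\alpha\,w(\mathbf{K})$ with any $\alpha>0$ and any symmetric $\mathbf{K}$ whose eigenvalues lie
in an interval $[0,\Lambda]$, $\Lambda>0$, once $4$ is replaced by $\Lambda$ throughout. For the standard
Laplacian on a uniform periodic grid in $d$ dimensions, one can take $\Lambda=4d$.

\subsection{Length-scales that minimise the bound}
\label{sec_minima}

We now fix all parameters except $x=\Lo$ and write $\eta=f(x)$. Rather than differentiate
Equation~\eqref{eq_eta}, we keep $\eta$ in the form of a maximum:
\begin{equation}
f(x)=1+\max_{0\leq s\leq4}\psi_s(x),\qquad
\psi_s(x)=\frac{\sigma_{\rm b}^2\nu_{\rm b}\Lb}{\sigma_{\rm o}^2\nu_{\rm o}(1+bs)^q}\,\frac{(1+x^2s)^p}{x}.
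\label{eq_f}
\end{equation}
Each $1+\psi_s$ is a lower bound for $f$, and its variations can be read from
\begin{equation}
\frac{x\,\psi_s'(x)}{\psi_s(x)}=\frac{(2p-1)x^2s-1}{1+x^2s}.
\label{eq_dpsi}
\end{equation}
As is usual for minimax problems, we certify a minimiser of $f$ by exhibiting lower bounds that touch $f$
there.

\begin{corollary}[cf.\ Corollary~1 of \citet{Goux_2022}]
\label{co_1}
In the setting of Theorem~\ref{th_bound}, let $\Mo\geq\Mb$ and define $x_\ast>0$ by
\[
\big(1+4x_\ast^2\big)^{\Mo}=\big(1+4\Lb^2\big)^{\Mb}.
\]
If $x_\ast\sqrt{2\Mo-1}\geq1/2$, then $x_\ast$ is the unique minimiser of $f$ on $(0,\infty)$.
\end{corollary}
\begin{proof}
The argument is given in Appendix~\ref{app_cor1}.
\end{proof}

\begin{corollary}[cf.\ Corollary~2 of \citet{Goux_2022}]
\label{co_2}
In the setting of Theorem~\ref{th_bound}, let $\Mo<\Mb$ and define $x_\ast>0$ by
\[
x_\ast\sqrt{2\Mo-1}=\Lb\sqrt{2\Mb-1},
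\]
so that $\rho_{\rm o}=\rho_{\rm b}$ when $\Lo=x_\ast$. If $x_\ast\sqrt{2\Mo-1}\geq1/2$, then $x_\ast$ is the
unique minimiser of $f$ on $(0,\infty)$.
\end{corollary}
\begin{proof}
The argument is given in Appendix~\ref{app_cor2}.
\end{proof}

The two corollaries share one hypothesis: $\rho_{\rm o}\geq h_{\rm o}/2$ at the proposed minimiser. Nothing is
lost relative to the original statements. Corollary~1 of \citet{Goux_2022} restricts $x$ to the range
$x\sqrt{2\Mo-1}>1/2$, so its conclusion presupposes that $x_\ast$ lies in that range. Their Corollary~2
assumes that (iii) holds whenever (i) does, and we check in Appendix~\ref{app_cor2} that this implies our
hypothesis. Their Corollary~3, which serves to verify that assumption, is not needed here.

\section{Summary and conclusions}
\label{sec_conclusions}

We have reproved the bound of \citet{Goux_2022} on $\kappa(\So)$ for diffusion operators with constant
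parameters on a uniform, periodic 1D grid. The proof starts from the definitions of the matrices and covers
all positive length-scales and all positive integers $\Mo$ and $\Mb$.

It is shorter than the original in three places. The estimate $\|\mathbf{I}_m-\mathbf{P}\|_2\leq2$ replaces
the explicit spectra of circulant matrices. The sign of the affine function $g$ replaces the formula for the
stationary point, the second-derivative test and the feasibility analysis. The original expressions for those
steps divide by $p-q$ and $a-b$, whereas $p=q$ and $a=b$ need no separate attention here. Finally, AM--GM
produces the maximum in its final factored form, so there is no substitution to carry out.

For the corollaries, the single derivative~\eqref{eq_dpsi} replaces the study of $\eta$ branch by branch. In
particular, the equality of the Stein length-scales is obtained without the auxiliary inequality of the
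original proof and without differentiating the first line of Equation~\eqref{eq_eta}.

The limits of the original results remain. The corollaries minimise the bound $\eta$ rather than the
condition number itself, and $\So$ only approximates the true preconditioned problem when some grid points are
unobserved.

\appendix

\section{Proof of Corollary~\ref{co_1}}
\label{app_cor1}

Condition (ii) fails, so Theorem~\ref{th_bound} and the definition of $x_\ast$ give
$f(x_\ast)=1+\psi_0(x_\ast)=1+\psi_4(x_\ast)$. By Equation~\eqref{eq_dpsi}, $\psi_0$ is strictly decreasing,
and $\psi_4$ is strictly increasing on $[x_\ast,\infty)$ because $4(2p-1)x_\ast^2\geq1$. Hence
$f(x)\geq1+\psi_0(x)>f(x_\ast)$ for $x<x_\ast$, and $f(x)\geq1+\psi_4(x)>f(x_\ast)$ for $x>x_\ast$.
\qed

\section{Proof of Corollary~\ref{co_2}}
\label{app_cor2}

Take $a=x_\ast^2$ and define $t>0$ by $1/t=(2p-1)a=(2q-1)b$. The hypothesis says that $t\leq4$. We have
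$1+at=2pat$ and $1+bt=2qbt$, so $g(t)=0$ by Equation~\eqref{eq_g}. As $p<q$, the function $g$ has negative
slope. Thus $w$ is largest at $t$, and $f(x_\ast)=1+\psi_t(x_\ast)$. By Equation~\eqref{eq_dpsi}, $x_\ast$ is
the unique minimiser of $\psi_t$. Therefore, for every $x\neq x_\ast$,
\[
f(x)\;\geq\;1+\psi_t(x)\;>\;1+\psi_t(x_\ast)\;=\;f(x_\ast).
\]
\qed

\medskip
It remains to compare hypotheses, as announced in Section~\ref{sec_minima}. The computation of $g(t)=0$ did
not use $t\leq4$. At $x=x_\ast$, the function $g$ thus always has negative slope and the positive root $t$.
Condition (i) therefore holds there, and condition (iii) is equivalent to $t<4$. So the assumption of
\citet{Goux_2022}, that (iii) holds whenever (i) does, implies the hypothesis of Corollary~\ref{co_2}.

\end{document}
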